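# A Sharp Bound on the Value of Disturbance Forecasts in Linear-Gaussian Gradient Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Adaptive fine-tuning schemes can use a prediction of the exogenous signal when they choose a parameter perturbation, whereas simultaneous perturbation methods choose it by coin tossing. We ask how many experiments prediction can save if the signal is measured afterwards anyway. We consider estimation of a fixed $n$-dimensional gradient in the linearized model, with i.i.d. exogenous signals, Gaussian disturbances of arbitrary known signal-dependent covariance, and perturbations no longer than a sign vector. We prove that, for large $n$, least squares with $(49/24+\varepsilon)T$ random sign perturbations is at least as accurate as every adaptive scheme that performs $T$ experiments with a perfect forecast. The guarantee holds outside an event of exponentially small probability, and is uniform in the budget, the signal distribution and the covariance. An example shows that $49/24$ cannot be lowered. The main tool is a new barrier inequality for random principal submatrices.

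**Keywords:** Adaptive Optimization, Simultaneous Perturbation, Exogenous Signals, Optimal Experiment Design, Restricted Invertibility

## 1. INTRODUCTION

In controller fine-tuning, each experiment returns one value of an unknown objective $J(\theta,x_k)$. The user chooses $\theta\in\mathbb R^n$ but not the exogenous signal $x_k$, which may be, for instance, the day's traffic demand. A basic task is to estimate the gradient $g$ at the current $\theta$ from small perturbations $\Delta\theta_k$. If the effects of $\theta$ and $x_k$ are additive, the first-order model is

$$J_k=g^\top\Delta\theta_k+\xi_k, \tag{1}$$

where $\xi_k$ collects the unperturbed objective value and the measurement noise.

Simultaneous Perturbation Stochastic Approximation (SPSA) [16] usually draws $\Delta\theta_k$ at random from $\{-\alpha,\alpha\}^n$. Kosmatopoulos and Papageorgiou [10] use the same vectors, but add two ingredients. They fit an approximator to past values of the exogenous signal, and they select the next perturbation using a *prediction* of that signal. The first ingredient needs only a sensor, while the second needs a forecaster. How much is the second worth to a user who already has the first?

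At equal budgets it can be worth arbitrarily much. Let $n=\alpha=1$, perform $T$ experiments, and let $\xi_k$ be unit white noise plus a very uncertain linear function of a standard Gaussian $x_k\in\mathbb R^{T-1}$. Only one unit contrast $a$ of the measurements is free of that function. A scheme that knows the signals in advance copies the signs of $a$ and obtains Fisher information $(\sum_k|a_k|)^2\approx2T/\pi$. Random signs obtain information $1$ on average. However, a further $T$ random experiments close this gap. The meaningful comparison is therefore between *numbers of experiments*, in the spirit of the Bulow–Klemperer theorem on auctions [6].

Related comparisons have been made in experiment design. Kallus [9] and Bhat et al. [3] optimize binary assignments given the covariates, and the gain over randomization in [3] is large in the regime just described. Armstrong [1] shows that covariate-dependent adaptive assignment cannot improve on the optimized efficiency bound for independent assignment. That result is asymptotic in the budget, for a fixed model and finitely many treatments. Cytrynbaum [7] shows that the classical variance bound cannot be attained uniformly unless the covariate dimension is very low. Within SPSA, the distribution of the perturbations [15] and deterministic substitutes for them [4] have been studied without forecasts. Finally, rejection sampling [11] lets random signs imitate a sign-valued scheme with a one-step forecast, at a cost of $2^n$ experiments per step. We know of no earlier comparison that is uniform in the model, the budget and the dimension.

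In this paper we give such a comparison for the model (1) with Gaussian disturbances, and we find its exact constant as $n\to\infty$. The competing scheme may see all future signals, adapt to past measurements and use any estimator. Even so, it saves at most a factor $49/24=2.041\ldots$ over random signs. Section 2 states the results and Section 3 proves the upper bound. Section 4 gives a model showing that the factor is sharp, so the natural guess $2$ is false.

### 1.1 Notations

$|\cdot|$ is the Euclidean norm, the induced matrix norm, or the size of a set. The symbols $\prec,\preceq$ denote the semidefinite order, and $t_+=\max\{t,0\}$. $H_S$ is the principal submatrix of $H$ indexed by $S$. A *$q$-subset* of $\{1,\dots,N\}$ contains each index independently with probability $q$. For $\Sigma\succ0$ we write

$$e(\Sigma)=\min_D\ \operatorname{tr}(D^\top\Sigma^{-1}D)^{-1},$$

where $D$ has $n$ columns and rows of norm at most $\sqrt n$. The trace of the inverse of a singular matrix is $+\infty$.

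## 2. THE BLIND SCHEME AND ITS EFFICIENCY PROPERTIES

We consider (1) under the following assumptions.

**(A1)** The signals $x_1,x_2,\dots$ are i.i.d., with values in an arbitrary measurable space.

**(A2)** Given the signals, $(\xi_k)$ is a zero-mean Gaussian sequence with
$$\operatorname{Cov}(\xi_j,\xi_k)=\kappa(x_j,x_k)+\sigma^2(x_k)\mathbf 1_{j=k}.$$
The positive semidefinite kernel $\kappa$ and the function $\sigma>0$ are known. The sequence $(x_k,\xi_k)$ is not affected by $g$ or by the perturbations.

**(A3)** Every perturbation satisfies $|\Delta\theta_k|\le\alpha\sqrt n$.

An *informed scheme* with budget $T$ is given $x_1,\dots,x_T$ in advance. It chooses each $\Delta\theta_k$ from these signals, from $J_1,\dots,J_{k-1}$ and from private randomness. It then returns any estimate $\tilde g$. The best achievable risk is

$$\rho^*(T)=\inf_{\text{informed schemes}}\ \sup_{g\in\mathbb R^n}E|\tilde g-g|^2 .$$

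The *blind scheme* with budget $N$ draws its perturbations independently and uniformly from $\{-\alpha,\alpha\}^n$. It sees the signals only after the last experiment. Let $D$ have rows $\Delta\theta_k^\top$, and let $\Sigma$ be the $N\times N$ covariance matrix in (A2). The scheme returns the generalized least-squares estimate

$$\hat g=(D^\top\Sigma^{-1}D)^{-1}D^\top\Sigma^{-1}(J_1,\dots,J_N)^\top .$$

Given the signals and $D$, its mean-square error is $r_N=\operatorname{tr}(D^\top\Sigma^{-1}D)^{-1}$.

Our first result compares the two schemes.

**Theorem 1.** *Suppose that (A1)–(A3) hold and $T\ge n$. In each case below there is an event $\Omega$, determined by the signals and $D$, such that for every $g$*

$$E\big[\,|\hat g-g|^2\,\mathbf 1_\Omega\big]\le\rho^*(T). \tag{2}$$

*(i) If $\varepsilon>0$, $N\ge(49/24+\varepsilon)T$ and $n\ge n_0$, then $P(\Omega)\ge1-e^{-cn}$. Here $n_0$ and $c>0$ depend only on $\varepsilon$.*

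*(ii) For every $n\ge1$, if $N\ge60T$, then $P(\Omega)\ge1-2n\,e^{-c_0nN/T}$, with an absolute constant $c_0>0$.*

[**Assumptions (A1)–(A3)**] Only the exchangeability of the signals is used. Assumption (A2) covers any approximator $\vartheta^\top\phi(x)$ with zero-mean Gaussian weights, of any size, and the risk is then averaged over the weights. No smoothness of $\kappa$ and no bound on $\sigma$ are needed. Assumption (A3) allows the informed scheme any perturbation that is no longer than those of [10]. An exceptional event is unavoidable for $n\ge2$, since a random sign matrix can be rank deficient. The theorem concerns gradient estimation at one operating point. It makes no claim about curvature, signal-dependent gradients or the convergence of a complete tuning loop.

The next result shows that the constant is exact.

**Theorem 2.** *For every $C<49/24$ there are $\delta>0$ and a sequence of models satisfying (A1)–(A3), with $n\to\infty$ and $n\le T=O(n)$, such that*

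$$\rho^*(T)\le1+o(1),\qquad P\big(r_{\lfloor CT\rfloor}\ge1+\delta\big)\to1 .$$

*In particular, (2) eventually fails for $N=\lfloor CT\rfloor$ and any events $\Omega$, determined by the signals and $D$, with $P(\Omega)\to1$.*

Both theorems rest on the quantity $\operatorname{tr}(I+\Sigma)^{-1}$. The next two propositions show that it limits the informed scheme and governs the blind one. From now on we take $\alpha=1$, which only rescales $g$.

**Proposition 3.** *Let $\Sigma\succ0$, and let $S$ be a $q$-subset with $0<q\le24/49$. Then*

$$n\,E\Big(\frac53-\frac23\,e(\Sigma_S)\Big)_+\le\frac{49q}{24}\operatorname{tr}(I+\Sigma)^{-1}.$$

**Proposition 4.** *Let $\Sigma\succ0$, and let $D$ be an $N\times n$ matrix of independent uniform signs. Put $r=\operatorname{tr}(D^\top\Sigma^{-1}D)^{-1}$ and $d=\operatorname{tr}(I+\Sigma)^{-1}$. For $0<\delta\le1/10$ there are $n_0$ and $c>0$, depending only on $\delta$, such that for $n\ge n_0$:*

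*(a) if $d\ge(1+3\delta)n$, then $P(r>1)\le e^{-cn}$;*

*(b) if $d\le(1-3\delta)n$ and $\Sigma\succeq I/2$, then $P(r<1+\delta)\le e^{-cn}$.*

*Moreover, for every $n$ and an absolute constant $c_1>0$:*

*(c) if $d\ge4n$, then $P(r>1)\le2ne^{-c_1d}$.*

The threshold $d=n$ is the one given by the Marchenko–Pastur equation [12]. We include a proof because we need uniformity in $\Sigma$ and $N$. The new ingredient is Proposition 3, which follows from a matrix inequality.

**Proposition 5.** *Let $H\succ0$, $0<q<1$ and $\omega=(1-q)/q$. Let $\eta$ be a nonincreasing $C^1$ function on $(0,\infty)$ with $\inf_l l\eta(l)>0$ and $\beta(l):=1-l\eta(l)>0$. Define $\Psi(\emptyset)=0$ and*

$$\Psi(S)=\inf_L\ \sum_{j\in S}\Big\{\omega\,\eta(l_j)+\beta(l_j)\big[(H_S-L)^{-1}\big]_{jj}\Big\}, \tag{3}$$

*where $L=\operatorname{diag}(l_j)$ ranges over $0\prec L\prec H_S$. If $S$ is a $q$-subset, then $E\,\Psi(S)\le\operatorname{tr}H^{-1}$.*

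[**Relation to restricted invertibility**] The potential $\operatorname{tr}(H-L)^{-1}$ comes from the barrier method of Batson, Spielman and Srivastava [2]. It was applied to restricted invertibility in [17], and a randomized version appears in [18]. Naor and Youssef [13] bound the least eigenvalue of a *selected* principal submatrix in terms of $\operatorname{tr}H^{-1}$. In Proposition 5 the subset is random, each coordinate has its own barrier, and the weight of a coordinate may depend on its barrier. This last freedom is what yields the exact constant.

[**Why 2 is the natural guess**] Taking $\eta(l)=b/l$ and letting $b\uparrow1$ gives

$$E\inf\{\operatorname{tr}L^{-1}:\ L\text{ diagonal},\ 0\prec L\prec H_S\}\le\frac q{1-q}\operatorname{tr}H^{-1}.$$

If $0\prec L\prec\Sigma_S$ is diagonal, every admissible $D$ satisfies $\operatorname{tr}D^\top\Sigma_S^{-1}D\le n\operatorname{tr}L^{-1}$. Now take $H=\Sigma$ and $q=1/2$. In expected *trace* of the Fisher information, the best design on a random half of the experiments never beats random signs on all of them, which obtain $n\operatorname{tr}\Sigma^{-1}$. Theorem 2 shows that the mean-square error behaves differently.

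## 3. PROOFS

### 3.1 Proof of Proposition 5

We raise the deletion probability $s$ from $0$ to $1-q$. Put

$$\omega_s=\frac s{1-s},\qquad \eta_s(l)=\eta\Big(\frac{(1-q)l}{s}\Big),\qquad \beta_s(l)=1-l\eta_s(l)>0 .$$

Let $\Psi_s$ be (3) with these data. With $G=(H_S-L)^{-1}$ and $\gamma_j=G_{jj}$, the objective is

$$\sum_{j\in S}\big\{\gamma_j+\eta_s(l_j)(\omega_s-l_j\gamma_j)\big\}.$$

It tends to infinity at the boundary of the bounded set $0\prec L\prec H_S$, locally uniformly in $s$. Hence an interior minimizer exists, and $\Psi_s(S)$ is continuous in $s$.

Fix $s$, $S$ and a minimizer. Write $\eta_j,\eta_j',\beta_j$ for $\eta_s,\eta_s',\beta_s$ evaluated at $l_j$. Since $\partial G_{ii}/\partial l_j=G_{ij}^2$, stationarity gives

$$\sum_{i\in S}\beta_iG_{ij}^2=\eta_j\gamma_j-\eta_j'(\omega_s-l_j\gamma_j).$$

Delete the index $j$ and keep the other barriers. This is feasible for $S\setminus j$, and it replaces $G_{ii}$ by $G_{ii}-G_{ij}^2/\gamma_j$. Therefore

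$$\Psi_s(S)-\Psi_s(S\setminus j)\ \ge\ \omega_s\eta_j+\frac1{\gamma_j}\sum_{i\in S}\beta_iG_{ij}^2=(\omega_s+1)\eta_j-\frac{\eta_j'}{\gamma_j}(\omega_s-l_j\gamma_j). \tag{4}$$

Next keep $S$ and $L$ fixed and increase $s$. We have $\partial_s\eta_s(l)=-(l/s)\eta_s'(l)$ and $(1-s)\,\partial_s\omega_s=\omega_s+1$. So the upper right derivative $\partial^+$ in $s$ satisfies

$$(1-s)\,\partial^+\Psi_s(S)\le\sum_{j\in S}\Big\{(\omega_s+1)\eta_j-\frac{l_j\eta_j'}{\omega_s}(\omega_s-l_j\gamma_j)\Big\}. \tag{5}$$

Let $f(s)$ be the expectation of $\Psi_s$ on a $(1-s)$-subset. Differentiating the subset probabilities and using (4) and (5), we obtain

$$\begin{aligned}(1-s)\,\partial^+f(s)&\le E\Big[(1-s)\,\partial^+\Psi_s(S)-\sum_{j\in S}\big(\Psi_s(S)-\Psi_s(S\setminus j)\big)\Big]\\&\le E\sum_{j\in S}\eta_j'\,\frac{(\omega_s-l_j\gamma_j)^2}{\omega_s\gamma_j}\ \le\ 0 .\end{aligned}$$

The continuous function $f$ is thus nonincreasing. The choice $L=sI$ shows that $\limsup_{s\downarrow0}\Psi_s(S)\le\operatorname{tr}H_S^{-1}$ for every $S$. Hence $f(1-q)\le\operatorname{tr}H^{-1}$. ∎

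### 3.2 Proof of Proposition 3

**Step 1: reduction.** It suffices to treat $q=24/49$. Indeed, a $q$-subset is a $(24/49)$-subset of a $(49q/24)$-subset $S'$, and
$$\operatorname{tr}(I+\Sigma_{S'})^{-1}\le\sum_{j\in S'}[(I+\Sigma)^{-1}]_{jj}.$$
So let $q=24/49$, $\omega=25/24$ and $H=I+\Sigma$.

**Step 2: the weights.** Write $\ell=28l/25$ and set

$$\beta(l)=\min\Big\{\frac{24}{49},\frac8{8+7\ell}\Big\},\qquad\eta(l)=\frac{1-\beta(l)}l,\qquad
\lambda(l)=\begin{cases}1/4,&\ell<3/4,\\ 1/2,&3/4\le\ell\le25/21,\\ 49\beta(l)/48,&\ell>25/21.\end{cases}$$

The function $\eta$ is continuous and nonincreasing. We have $0<\lambda\le\omega\eta$, with equality on the right for $\ell\ge25/21$.

Proposition 5 applies to $\eta$ despite its one kink. To see this, replace $\eta(l)$ by $\int\eta(le^u)e^u\varphi(u)\,du$, where $\varphi$ is a smooth probability density on $[-\epsilon,\epsilon]$. The new function satisfies the hypotheses. Both $\log\beta$ and $\log(1-\beta)$ are $1$-Lipschitz in $\log l$, so $\eta$ and $\beta$ change by factors in $[e^{-\epsilon},e^\epsilon]$. Now let $\epsilon\to0$.

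**Step 3: a scalar inequality.** Define

$$F(l,t)=\omega\eta(l)-\lambda(l)+2t\sqrt{\beta(l)\lambda(l)}+t^2\lambda(l)(l-1).$$

We claim that for every $z>0$ there is a $t$ such that

$$F(l,t)-t^2z\ge\frac53-\sqrt{8z/3}\qquad\text{for all }l>0. \tag{6}$$

Put $t=2w/\sqrt3$ and $\zeta=\sqrt{8z/3}$, so that $t^2z=w^2\zeta^2/2$. It is enough to show, for all $l$, that

$$6F\ge10-3/w^2\quad\text{if }0<w\le\sqrt2,\qquad\quad 6F\ge10\quad\text{if }w=2. \tag{7}$$

Then (6) follows with $w=\zeta^{-1/2}$ if $\zeta\ge1/2$, and with $w=2$ if $\zeta<1/2$.

For $\ell\le25/21$, put $W=w\sqrt{2\lambda}$. Substitution gives

$$6F=14W-4W^2-6\lambda+\frac{25}{7\ell}(1-W\ell)^2. \tag{8}$$

*Case $3/4\le\ell\le25/21$.* Here $W=w$. For $w\le\sqrt2$,
$$14w-4w^2-3-\Big(10-\frac3{w^2}\Big)=\frac{(w-1)^2(3+6w-4w^2)}{w^2}\ge0 .$$
For $w=2$, (8) is increasing in $\ell$, so it is at least $9+25/21>10$.

*Case $\ell<3/4$.* Here $W=w/\sqrt2$. For $w=2$, (8) is at least $14\sqrt2-19/2>10$. For $w\le\sqrt2$ we have $W\le1$, and (8) is decreasing in $\ell$. Hence
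$$6F\ge\frac{137}{42}+\frac{48}7W-\frac{37}{28}W^2\ge\frac{13}4+\frac{155}{28}W .$$
The arithmetic–geometric mean inequality gives
$$\frac{155}{28}W+\frac3{2W^2}\ge3\Big[\frac32\Big(\frac{155}{56}\Big)^2\Big]^{1/3}>\frac{27}4 .$$
Since $3/(2W^2)=3/w^2$, this proves (7).

*Case $\ell>25/21$.* Here
$$6F=\frac8{8+7\ell}\Big[14w+\frac{49}6w^2\Big(\frac{25\ell}{28}-1\Big)\Big],$$
which is monotone in $\ell$. Its value at $\ell=25/21$ is covered by the first case. Its limit at infinity is $25w^2/3$, which is at least $10-3/w^2$ and exceeds $10$ at $w=2$.

**Step 4: from scalars to matrices.** Fix $S$ with $|S|\ge n$ and any $L$ admissible in (3). Let $\eta_j,\beta_j,\lambda_j$ be the weights at $l_j$, and put
$$\Lambda=\operatorname{diag}(\lambda_j),\qquad B=\operatorname{diag}(\beta_j),\qquad G=(I+\Sigma_S-L)^{-1}.$$
Let $\sqrt n\,\hat D$ attain $e(\Sigma_S)$, so that the rows of $\hat D$ have norm at most $1$. The matrix $A=\Sigma_S^{-1}\hat D(\hat D^\top\Sigma_S^{-1}\hat D)^{-1}$ satisfies
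$$A^\top\hat D=I,\qquad \operatorname{tr}A^\top\Sigma_SA=n\,e(\Sigma_S).$$

Take a singular value decomposition $\Lambda^{-1/2}A=\sum_{i=1}^na_iy_iv_i^\top$, and put $z_i=y_i^\top\Lambda^{1/2}\Sigma_S\Lambda^{1/2}y_i$. Then $n\,e(\Sigma_S)=\sum_ia_i^2z_i$. Also $1=a_iy_i^\top\Lambda^{1/2}\hat Dv_i$, so
$$\sum_ia_i^{-2}\le\sum_i|\Lambda^{1/2}\hat Dv_i|^2\le\operatorname{tr}\Lambda .$$
It follows that

$$\frac23\,n\,e(\Sigma_S)+\operatorname{tr}\Lambda\ge\sum_i\Big(\frac23a_i^2z_i+a_i^{-2}\Big)\ge\sum_i\sqrt{8z_i/3}. \tag{9}$$

Choose $t_i$ for $z_i$ as in (6). Apply $u^\top Gu\ge2u^\top u'-u'^\top G^{-1}u'$ with $u=B^{1/2}y_i$ and $u'=t_i\Lambda^{1/2}y_i$. The $y_i$ are orthonormal, and both $\operatorname{diag}(\omega\eta_j-\lambda_j)$ and $B^{1/2}GB^{1/2}$ are positive semidefinite. Therefore

$$\begin{aligned}\sum_{j\in S}(\omega\eta_j+\beta_jG_{jj})-\operatorname{tr}\Lambda
&\ge\sum_iy_i^\top\big[\operatorname{diag}(\omega\eta_j-\lambda_j)+B^{1/2}GB^{1/2}\big]y_i\\
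&\ge\sum_i\Big[\sum_{j\in S}y_{ij}^2F(l_j,t_i)-t_i^2z_i\Big]\\
&\ge\frac{5n}3-\sum_i\sqrt{8z_i/3}.\end{aligned}$$

Add (9) and take the infimum over $L$. This gives $\Psi(S)\ge n\big(\frac53-\frac23e(\Sigma_S)\big)$. Since $\Psi\ge0$, and $e(\Sigma_S)=\infty$ when $|S|<n$, Proposition 5 completes the proof. ∎

### 3.3 Proof of Proposition 4

For a subspace $V$ and $m\ge0$, let $G(V,m)$ be the inverse of the compression of $\Sigma+mI$ to $V$, extended by zero on $V^\perp$. It is decreasing in $m$. With $G=G(V,m)$,

$$G(V\cap u^\perp,m)=G-\frac{Guu^\top G}{u^\top Gu}, \tag{10}$$

where the fraction is zero if $Gu=0$.

Let $u_1,\dots,u_n$ be the columns of $D$, and let $V_j=\{u_1,\dots,u_j\}^\perp$. By the Schur complement formula, $r=\sum_i1/Q_i$, where each $Q_i$ has the law of
$$Q_n=u_n^\top G(V_{n-1},0)u_n .$$
We estimate $Q_n$ and finish with a union bound over $i$.

We use the Hanson–Wright inequality [14] in the following form. If $u$ is a uniform sign vector, $0\preceq G\preceq bI$ and $v=\operatorname{tr}G$, then

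$$P(|u^\top Gu-v|>t)\le2\exp\big(-c'\min\{t^2/(bv),\,t/b\}\big), \tag{11}$$

with $c'>0$ absolute.

*Part (c).* By (10), $G(V_{n-1},1)$ has norm at most $1$ and trace $v\ge d-n\ge3d/4$. Since $v/2\ge n$, (11) gives $Q_n\ge n$ except with probability $2e^{-c_1d}$.

*Parts (a) and (b).* Put $h=1/((1+2\delta)n)$ in (a), and $h=1/(n-1)$ in (b). For $0\le j\le n-1$, let
$$G_j=G(V_j,1-jh),\qquad v_j=\operatorname{tr}G_j .$$
Then $v_0=d$, and $|G_j|\le b:=1/\delta$ in both cases. For $j\le n-2$, set
$$Y_j=u_{j+1}^\top G_ju_{j+1},\qquad X_j=u_{j+1}^\top G_j^2u_{j+1}/Y_j\in[0,b],$$
with $X_j=0$ if $Y_j=0$.

Passing from $V_j$ to $V_{j+1}$ lowers the trace by $X_j$. By interlacing, it lowers the trace of the square by an amount in $[0,b^2]$. The shift by $h$ then replaces each eigenvalue $\gamma$ by $\gamma/(1-h\gamma)\le b$, which exceeds $\gamma+h\gamma^2$ by at most $h^2b^2\gamma$. Hence

$$-hb^2\le v_{j+1}-v_j+X_j-h\operatorname{tr}G_j^2\le h^2b^2v_j. \tag{12}$$

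Let $E_j$ denote expectation given $u_1,\dots,u_j$. Then $Y_j$ has conditional mean $v_j$ and conditional variance at most $2bv_j$. Moreover,
$$h\operatorname{tr}G_j^2-E_jX_j=E_j[X_j(hY_j-1)].$$
If $v_j\ge1/h$, then $hY_j-1\ge-|Y_j-v_j|/v_j$, so this quantity is at least $-\sqrt{2b^3h}$. If $v_j\le1/h$, then $hY_j-1\le h|Y_j-v_j|$, so it is at most $\sqrt{2b^3h}$.

By the Azuma–Hoeffding inequality, all partial sums of $X_j-E_jX_j$ lie in $[-\delta n/2,\delta n/2]$, except with probability $2ne^{-\delta^4n/2}$. For large $n$ we also have $n(hb^2+\sqrt{2b^3h})\le\delta n/2$. Induction on $j$ using (12) then gives, for all $j\le n-1$,

$$v_j\ge d-\delta n\ge(1+2\delta)n=1/h\quad\text{in (a)},$$
$$v_j\le d+\delta n\le(1-2\delta)n\le1/h\quad\text{in (b)}.$$

In (a), $G(V_{n-1},0)\succeq G_{n-1}$, and (11) with $t=\delta v_{n-1}$ gives $Q_n\ge n$. In (b), $G(V_{n-1},0)=G_{n-1}$, and (11) with $t=\delta n$ gives $Q_n\le(1-\delta)n$. Both hold except with probability exponentially small in $n$, at a rate depending only on $\delta$. ∎

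### 3.4 Proof of Theorem 1

Give $g$ the prior $\mathcal N(0,I/t)$, and consider any informed scheme. Each perturbation is a function of the signals, the private randomness and earlier measurements. So the likelihood of $g$ is the one for a fixed design equal to the realized matrix $\tilde D$. The posterior covariance is therefore $(tI+\tilde D^\top\Sigma_{[T]}^{-1}\tilde D)^{-1}$, where $[T]=\{1,\dots,T\}$. Consequently
$$\rho^*(T)\ge E\min_{\tilde D}\operatorname{tr}(tI+\tilde D^\top\Sigma_{[T]}^{-1}\tilde D)^{-1}.$$
As $t\downarrow0$, the minimum increases to $e(\Sigma_{[T]})$, by compactness. Monotone convergence gives $\rho^*(T)\ge E\,e(\Sigma_{[T]})$.

Let $\mu\in(0,\infty)$ be the average of $e(\Sigma_S)$ over all subsets $S\subset\{1,\dots,N\}$ of size $T$. By exchangeability, $E\mu\le\rho^*(T)$. Thus (2) holds with $\Omega=\{r_N\le\mu\}$, and it remains to bound $P(\Omega)$.

Condition on the signals. Both $r_N$ and $\mu$ are homogeneous of degree one in $\Sigma$, so we may assume $\mu=1$. Let $S$ be a $q$-subset with $q=(1+a)T/N\le24/49$, where $a>0$. Chebyshev's inequality gives
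$$P(|S|\ge T)\ge1-\frac{1+a}{a^2T}.$$
Enlarging $S$ cannot increase $e(\Sigma_S)$, so $E\big[e(\Sigma_S)\,\big|\,|S|\big]\le1$ whenever $|S|\ge T$. Proposition 3 now yields

$$d=\operatorname{tr}(I+\Sigma)^{-1}\ge n\cdot\frac{24N}{49(1+a)T}\Big(1-\frac{1+a}{a^2T}\Big). \tag{13}$$

For (i), assume $\varepsilon\le1$ and take $a=\delta=\varepsilon/10$. For large $n$, (13) gives $d\ge(1+3\delta)n$, and Proposition 4(a) applies.

For (ii), take $a=3$. Then $d\ge nN/(15T)\ge4n$, and Proposition 4(c) applies. ∎

## 4. A WORST-CASE EXAMPLE

This section proves Theorem 2. Since $r_N$ is nonincreasing in $N$, we may assume $2\le C<49/24$. The example mixes rare quiet days with frequent days that are noisy and strongly affected by the exogenous signal.

**Exogenous Signals:** Let $n=2m$ and fix an integer $K\ge2$. Each signal consists of a type and a vector $u\in\mathbb R^{(K-1)m}$.

- With probability $1/(K+1)$ the day is *quiet*: $u=0$ and $\sigma^2=3/4$.
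- Otherwise it is *busy*: $u$ is standard Gaussian and $\sigma^2=5K/4$.

The kernel is $\kappa(x,x')=u^\top u'$, and the budget is $T=\lceil(K+1)(m+m^{2/3})\rceil$.

**Informed Scheme:** Except with probability $e^{-cm^{1/3}}$, where $c>0$ depends on $K$, there are at least $m$ quiet days and $Km$ busy days. The scheme uses the first $m$ and the first $Km$ of these, and applies no perturbation on the remaining days.

On the $i$-th quiet day it perturbs coordinate $i$ alone, by $\sqrt n$. This estimates the first $m$ coordinates of $g$ with total mean-square error $m\cdot3/(4n)=3/8$.

Let $U$ have the $Km$ busy-day vectors as its rows. Let the columns of $R$ be a uniformly random orthonormal basis of $\ker U^\top$, which has dimension $m$. By rotation invariance, each squared row norm of $R$ has the $\mathrm{Beta}(m/2,(K-1)m/2)$ law. Chi-square tail bounds show that all of them are at most $(1+m^{-1/3})/K$, except with probability $Km\,e^{-cm^{1/3}}$.

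The scheme perturbs the last $m$ coordinates by the rows of $bR$, where $b^2=nK/(1+m^{-1/3})$. This respects (A3). It then multiplies the busy-day measurements by $R^\top/b$, which cancels the effect of $U$. The total mean-square error in these coordinates is
$$\frac{5Km}{4b^2}=\frac58\,(1+m^{-1/3}).$$

If either of the above events fails, the scheme instead perturbs coordinate $k$ by $\sqrt n$ on day $k$, for $k\le n$. The conditional risk of this fallback has $L^2$ norm $O(m)$. By the Cauchy–Schwarz inequality it contributes $o(1)$. All the estimates are unbiased, so
$$\rho^*(T)\le\frac38+\frac58+o(1)=1+o(1).$$

**Blind Scheme:** Among $N=\lfloor CT\rfloor$ days, the numbers of quiet and busy days satisfy $N_1/m\to C$ and $N_2/m\to CK$ in probability. Let $U$ now contain all $N_2$ busy-day vectors. Then $\Sigma$ has

- $N_1$ eigenvalues equal to $3/4$;
- $N_2-(K-1)m$ eigenvalues equal to $5K/4$;
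- $(K-1)m$ further eigenvalues, which contribute at most $\operatorname{tr}(U^\top U)^{-1}$ to $d=\operatorname{tr}(I+\Sigma)^{-1}$.

The last contribution is bounded in probability, since its conditional mean is the inverse-Wishart value $(K-1)m/(N_2-(K-1)m-1)$. Therefore, in probability,

$$\frac dn\to\frac12\Big[\frac{4C}7+\frac{CK-K+1}{1+5K/4}\Big].$$

As $K\to\infty$, the right side tends to $24C/35-2/5$. This is less than $1$ exactly when $C<49/24$. Fix $K$ and $\delta\le1/10$ so that the right side is below $1-3\delta$. Since $\Sigma\succeq\frac34I$, Proposition 4(b) gives $P(r_N\ge1+\delta)\to1$. ∎

**Sign-Valued Competitors:** The informed scheme above uses perturbations that satisfy (A3) but are not sign vectors. If the competitor is restricted to $\{-\alpha,\alpha\}^n$, as in [10], Theorem 1 still applies. The constant also remains at least $2$. Indeed, with $\Sigma=I$ and $T=n$ a power of two, a Hadamard weighing design [8] has risk $1$, while Proposition 4(b) shows that the blind scheme needs $(2-o(1))n$ experiments to match it. We have not determined where in $[2,49/24]$ the constant for this restricted class lies. Restricted invertibility arguments in the tradition of [5], which work directly with sign patterns, may be relevant to that question.
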